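\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,mathtools,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}
\title{A Short Proof of the Generalized Fisher-Darmois-Koopman-Pitman Theorem for Power-Law Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A theorem of Gayen and Kumar asserts that a model with $s$ sufficient statistics for $n>s$ observations, with respect to the Jones et al. likelihood function, is a power-law family with $s$ terms. We give a short proof by bounding the dimension of one vector space of functions. The only tool beyond calculus and linear algebra is the Borsuk-Ulam theorem. The proof covers all $s<n$, yields exactly $s$ terms, needs only a continuous statistic, and takes no derivative in the parameter. As in the original proof, the densities are differentiable in the observation. The representation holds on each interval of the support, and an example shows that it can fail on a disconnected support as a whole. The theorem for the Basu et al. likelihood function follows from the same bound.
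\end{abstract}

\begin{IEEEkeywords}
Borsuk-Ulam theorem, Fisher-Darmois-Koopman-Pitman theorem, power-law family, sufficient statistics.
\end{IEEEkeywords}

\section{Introduction}
\label{sec:intro}
\IEEEPARstart{L}{et} $\Pi=\{p_\theta:\theta\in\Theta\}$ be a family of probability densities that are positive on an open set $\mathbb{S}\subset\mathbb{R}$, their common support, and vanish outside it. To estimate $\theta$ from an i.i.d. sample $x_1^n=(x_1,\dots,x_n)$, one would like to retain only a few statistics $T=[T_1,\dots,T_s]^\top$. For maximum likelihood estimation, Fisher \cite{Fisher}, Darmois \cite{Darmois}, Koopman \cite{Koopman} and Pitman \cite{Pitman} found that a smooth model permits such a reduction only if it is exponential.

Robust inference uses other likelihood functions. Two of them, due to Jones et al. \cite{Jones} and Basu et al. \cite{Basu} respectively, are
\begin{align}
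L_J^{(\alpha)}(x_1^n;\theta)&\coloneqq\frac{1}{\alpha-1}\log\bigg[\frac1n\sum_{i=1}^n p_\theta(x_i)^{\alpha-1}\bigg]-\frac1\alpha\log\int p_\theta(t)^\alpha dt,\label{eq:jones}\\
L_B^{(\alpha)}(x_1^n;\theta)&\coloneqq\frac1n\sum_{i=1}^n\frac{\alpha\,p_\theta(x_i)^{\alpha-1}-1}{\alpha-1}-\int p_\theta(t)^\alpha dt,\label{eq:basu}
\end{align}
where $\alpha>0$, $\alpha\ne1$, and the integrals are assumed finite. Gayen and Kumar \cite{GK} extended Koopman's definition of sufficiency to such functions. Their main theorem \cite[Th.~7]{GK} says that $s<n$ differentiable statistics can be sufficient with respect to $L_J^{(\alpha)}$ only if
\begin{equation}
\label{eq:M}
p_\theta(t)=Z(\theta)\bigg[h(t)+\sum_{j=1}^s w_j(\theta)f_j(t)\bigg]^{\frac1{\alpha-1}}.
\end{equation}
Densities of this form constitute an \emph{$\mathbb{M}^{(\alpha)}$-family}, of which the Student distributions are the standard example.

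The proof in \cite{GK} differentiates a factorization of the likelihood in $\theta$, solves for $T$ in terms of auxiliary sums, and analyzes the mixed second derivatives of an unknown function of these sums. It is written out for $s=1$ and sketched for $s=2$. For $s=1$ it ends with $p_\theta^{\alpha-1}$ in the span of three functions, whereas \eqref{eq:M} allows two. Singh, Ghosh and Hazra \cite[Th.~4.1]{SGH} follow the same route for a two-parameter extension of \eqref{eq:jones}.

Our approach is closer to later work on the classical theorem. The idea of studying the dimension of a function space generated by the model is due to Dynkin \cite{Dynkin}. Barndorff-Nielsen and Pedersen \cite{BNP} bounded this dimension for continuous statistics and continuously differentiable densities. In the classical argument, one selects sample points at which a Jacobian is nonsingular and appeals to the topological invariance of dimension (see \cite[Sec.~2.5 and App.~B]{Dudley}). We borrow this plan, including the selection of points. Our topological tool is the Borsuk-Ulam theorem, which has been used before to bound the dimension of a continuous summary of a sample, for instance in \cite{Wagstaff}. The additional difficulty with \eqref{eq:jones} is that a sufficient statistic determines the relevant sample means only up to a common factor. This matters most when $n=s+1$, a case that we settle by computing a trace.

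This paper contributes the following.
\begin{itemize}
\item[(i)] A short proof of \eqref{eq:M}, with exactly $s$ terms, for every $s<n$ and every continuous sufficient statistic.
\item[(ii)] An example showing that the statement of \cite[Th.~7]{GK} needs a connectedness assumption.
\item[(iii)] A derivation of the theorem for \eqref{eq:basu} from the same dimension bound.
\end{itemize}

Section \ref{sec:suff} restates sufficiency in linear terms. Section \ref{sec:main} contains the main theorem with its entire proof, followed by the examples and the Basu et al. case. Section \ref{sec:summary} concludes, and the Appendix supplies the details for (ii) and (iii).

\section{A linear form of the generalized principle of sufficiency}
\label{sec:suff}
We begin with the notion of sufficiency introduced by Gayen and Kumar. From here on, samples are written simply as $x,y\in\mathbb{S}^n$.

\begin{definition}[{\cite[Def.~1]{GK}}]
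\label{def:suff}
A statistic $T$ on $\mathbb{S}^n$ is \emph{sufficient with respect to a likelihood function $L_G$} if $T(x)=T(y)$ implies that $L_G(x;\theta)-L_G(y;\theta)$ does not depend on $\theta$.
\end{definition}

For a scalar or vector-valued function $g$, let $\overline g(x)\coloneqq\frac1n\sum_{i=1}^n g(x_i)$. Put $q_\theta\coloneqq p_\theta^{\alpha-1}$ on $\mathbb{S}$. By \eqref{eq:jones},
\[
L_J^{(\alpha)}(x;\theta)-L_J^{(\alpha)}(y;\theta)=\frac1{\alpha-1}\log\frac{\overline{q_\theta}(x)}{\overline{q_\theta}(y)}.
\]
If $T$ is sufficient with respect to $L_J^{(\alpha)}$ and $T(x)=T(y)$, then the ratio on the right is one number $\rho$ for all $\theta$. By linearity, the space $V=\operatorname{span}\{q_\theta:\theta\in\Theta\}$ therefore satisfies
\begin{equation}
\label{eq:P}
T(x)=T(y)\quad\Longrightarrow\quad\text{there is }\rho\in\mathbb{R}\text{ with }\ \overline g(x)=\rho\,\overline g(y)\ \text{ for all }g\in V.
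\end{equation}
This is all that we shall use about sufficiency.

\section{Generalized Fisher-Darmois-Koopman-Pitman Theorem}
\label{sec:main}
In this section we prove the following theorem and then examine its hypotheses.

\begin{theorem}
\label{thm:jones}
Suppose that each $p_\theta$ is differentiable on $\mathbb{S}$. Let $1\le s<n$, and let $T:\mathbb{S}^n\to\mathbb{R}^s$ be continuous and sufficient with respect to $L_J^{(\alpha)}$. Then, for every open interval $I\subset\mathbb{S}$, there are functions $h,f_1,\dots,f_s:I\to\mathbb{R}$, $w_1,\dots,w_s:\Theta\to\mathbb{R}$ and $Z:\Theta\to(0,\infty)$ such that \eqref{eq:M} holds for all $t\in I$ and $\theta\in\Theta$. In particular, if $\mathbb{S}$ is an interval, bounded or not, then \eqref{eq:M} holds on $\mathbb{S}$.
\end{theorem}

\begin{remark}
The hypotheses compare with those of \cite[Th.~7]{GK} as follows.
\begin{itemize}
\item[(i)] Differentiability of $p_\theta$ in the observation is not listed in that statement, but its proof relies on it \cite[Eq.~(22)]{GK}. We make it explicit, and claim nothing for nondifferentiable densities.
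\item[(ii)] That statement asserts a single representation on an arbitrary open set $\mathbb{S}$. This is false in general (Example \ref{ex:counter}), which is why we work on intervals.
\item[(iii)] We do not need $T$ to be differentiable, nor $\Theta\subset\mathbb{R}^k$ with $k\le s$. Here $\Theta$ may be any nonempty set.
\end{itemize}
\end{remark}

The theorem rests on the dimension bound below. Its proof uses the \emph{Borsuk-Ulam theorem} \cite{Borsuk}: for every continuous map $\varphi$ from the unit sphere of $\mathbb{R}^{s+1}$ to $\mathbb{R}^s$, there is a point $u$ with $\varphi(u)=\varphi(-u)$.

\begin{proposition}
\label{prop:dim}
Let $V$ be a real vector space of differentiable functions on an open interval $I$, containing a function $h>0$. If \eqref{eq:P} holds for a continuous $T:I^n\to\mathbb{R}^s$ with $1\le s<n$, then $\dim V\le s+1$.
\end{proposition}

\begin{IEEEproof}
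Suppose not. Passing to a subspace that contains $h$, we may assume that $\dim V=s+2$.

\medskip
(a) \emph{For every $x\in I^n$ there is a nonzero $g\in V$ with}
\begin{equation}
\label{eq:star}
g'(x_1)=\dots=g'(x_n)=0\quad\text{and}\quad g(x_1)+\dots+g(x_n)=0.
\end{equation}
Let the components of $\gamma:I\to\mathbb{R}^{s+2}$ be a basis of $V$. If there is no such $g$, then $\overline\gamma(x),\gamma'(x_1),\dots,\gamma'(x_n)$ span $\mathbb{R}^{s+2}$. Also $\overline\gamma(x)\ne0$, because $\overline h(x)>0$. Hence there is a set $J$ of $s+1$ indices such that $\overline\gamma(x)$ and the $\gamma'(x_i)$, $i\in J$, form a basis.

For small $\varepsilon>0$, apply the Borsuk-Ulam theorem to $u\mapsto T(x+\varepsilon u)$ on the unit vectors of $\mathbb{R}^n$ supported on $J$. It gives $u_\varepsilon$ with $T(x+\varepsilon u_\varepsilon)=T(x-\varepsilon u_\varepsilon)$. By \eqref{eq:P}, the two vectors
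\[
\overline\gamma(x-\varepsilon u_\varepsilon)\quad\text{and}\quad
\frac{\overline\gamma(x+\varepsilon u_\varepsilon)-\overline\gamma(x-\varepsilon u_\varepsilon)}{2\varepsilon}
\]
are linearly dependent. Let $\varepsilon\to0$ along a sequence on which $u_\varepsilon$ converges to a unit vector $u$. The limits $\overline\gamma(x)$ and $\frac1n\sum_{i\in J}u_i\gamma'(x_i)$ are then linearly dependent too, contrary to the choice of $J$.

\medskip
(b) \emph{Choice of points.} The space $V'\coloneqq\{g':g\in V\}$ has dimension $d\le s+2\le n+1$. Point evaluations span its dual, so the evaluations at some $t_1,\dots,t_d\in I$ form a basis of the dual. If $d\le n$, apply (a) to a sample containing all these points. The resulting $g$ has $g'\equiv0$, so it is constant on the interval $I$. Its sum in \eqref{eq:star} vanishes, so $g=0$, a contradiction.

\medskip
(c) \emph{The remaining case $d=s+2=n+1$.} Now differentiation is injective on $V$, and $V$ has a basis $g_1,\dots,g_d$ with $g_i'(t_j)=\delta_{ij}$. Thus $g=\sum_i g'(t_i)g_i$ for all $g\in V$. Put $a_{ij}\coloneqq g_i(t_j)$.

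For the sample consisting of all the points except $t_i$, the function in (a) is a nonzero multiple of $g_i$. Hence
\begin{equation}
\label{eq:rows}
\sum_{j\ne i}a_{ij}=0\quad\text{for every }i.
\end{equation}
Next omit two points $t_i,t_j$ and add an arbitrary $t\in I$. The function in (a) is then a nontrivial combination of $g_i$ and $g_j$. By \eqref{eq:rows}, their sums over this sample are $g_i(t)-a_{ij}$ and $g_j(t)-a_{ji}$. The combination has zero sum and zero derivative at $t$, so the determinant $(g_i(t)-a_{ij})g_j'(t)-(g_j(t)-a_{ji})g_i'(t)$ vanishes. That is,
\begin{equation}
\label{eq:pairs}
g_ig_j'-g_i'g_j=(a_{ij}g_j-a_{ji}g_i)'\quad\text{on }I,\qquad i\ne j.
\end{equation}
Write $h=\sum_i c_ig_i$, and define a linear map $K:V\to V$ by $Kg_j\coloneqq\sum_{i\ne j}c_i(a_{ij}g_j-a_{ji}g_i)$. Then \eqref{eq:pairs} and \eqref{eq:rows} give, respectively,
\begin{equation}
\label{eq:K}
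(Kg)'=hg'-h'g\ \text{ for all }g\in V,\qquad \operatorname{tr}K=\sum_i c_i\sum_{j\ne i}a_{ij}=0.
\end{equation}
In particular $(Kh)'=0$, and so $Kh=0$.

Allow complex coefficients in $V$. This preserves \eqref{eq:K} and the injectivity of differentiation. The map induced by $K$ on the nonzero space $V/\mathbb{C}h$ has trace zero, so it has an eigenvalue $\lambda$ with $\operatorname{Re}\lambda\le0$. Thus $Kg=\lambda g+\mu h$ for some $g\notin\mathbb{C}h$ and $\mu\in\mathbb{C}$. Differentiating and using \eqref{eq:K},
\[
(h-\lambda)g'-h'(g+\mu)=0.
\]
Since $h>0$, the function $h-\lambda$ has no zero. Therefore $(g+\mu)/(h-\lambda)$ has zero derivative and equals a constant $C$ on $I$. Then $g'=Ch'$, and so $g=Ch$, a contradiction.
\end{IEEEproof}

\medskip
\begin{IEEEproof}[Proof of Theorem \ref{thm:jones}]
Restrict $T$ to $I^n$, and let $V$ be the span of the positive differentiable functions $q_\theta$ on $I$. By \eqref{eq:P} and Proposition \ref{prop:dim}, $\dim V\le s+1$. Fix $t_0\in I$ and $\theta_0\in\Theta$, and put $h\coloneqq q_{\theta_0}/q_{\theta_0}(t_0)$. The proper subspace $V_0\coloneqq\{g\in V:g(t_0)=0\}$ is spanned by $s$ functions $f_1,\dots,f_s$, and it contains $q_\theta/q_\theta(t_0)-h$. Hence
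\[
q_\theta/q_\theta(t_0)=h+\sum_{j=1}^s w_j(\theta)f_j
\]
for some numbers $w_j(\theta)$. Raising both sides to the power $1/(\alpha-1)$ gives \eqref{eq:M} with $Z(\theta)=p_\theta(t_0)$.
\end{IEEEproof}

\begin{remark}
When $I=\mathbb{S}$, integrating \eqref{eq:M} shows that $Z(\theta)$ is the normalizing factor. If $p_\theta(t)$ is also differentiable in $\theta$, then the $w_j$ can be taken differentiable, as in \cite[Def.~6]{GK}. To see this, let the nonzero $f_j$ be a basis of $V_0$ and set the remaining $w_j$ to zero. Each coordinate functional on $V_0$ is a linear combination of point evaluations, so each $w_j$ is a linear combination of functions $\theta\mapsto q_\theta(t)/q_\theta(t_0)-h(t)$.
\end{remark}

The first example below shows that the dimension bound is attained, and the second that connectedness cannot be dropped.

\begin{example}
Take the Student distributions with known degrees of freedom $\nu>2$ and unknown location $\mu$ and scale $\sigma$, and let $\alpha=(\nu-1)/(\nu+1)$. Then $q_\theta(t)$ is proportional to $\nu\sigma^2+(t-\mu)^2$, so $V=\operatorname{span}\{1,t,t^2\}$. The pair $(\sum x_i,\sum x_i^2)$ is sufficient, as noted in \cite[Ex.~1]{GK}. By Proposition \ref{prop:dim}, no continuous real-valued statistic is sufficient when $n\ge2$.
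\end{example}

\begin{example}
\label{ex:counter}
Let $\mathbb{S}$ be the union of the intervals $I_m=(2m,2m+1)$, $m=0,1,2,\dots$, and write $m(t)=m$ for $t\in I_m$. For $\theta\in(0,1)$ and any $n\ge2$, let
\[
p_\theta(t)=(1-\theta)\theta^{m(t)},\qquad T(x)=\sum_{i=1}^n(n+1)^{m(x_i)}.
\]
Both functions are infinitely differentiable, and $T$ is sufficient with respect to $L_J^{(\alpha)}$. Thus the hypotheses of \cite[Th.~7]{GK} hold with $k=s=1$. Yet \eqref{eq:M} does not hold on $\mathbb{S}$ with any finite number of terms. These claims are checked in part A.1 of the Appendix.
\end{example}

\subsection{The corresponding theorem for the Basu et al. likelihood function}
Applied to a different space, Proposition \ref{prop:dim} also yields the $\mathbb{B}^{(\alpha)}$-family of \cite[Th.~10]{GK}.

\begin{theorem}
\label{thm:basu}
Assume the hypotheses of Theorem \ref{thm:jones}, with $L_B^{(\alpha)}$ in place of $L_J^{(\alpha)}$. Then, for every open interval $I\subset\mathbb{S}$, there are real functions $h,f_1,\dots,f_s$ on $I$ and $F,w_1,\dots,w_s$ on $\Theta$ such that
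\[
p_\theta(t)=\bigg[h(t)+F(\theta)+\sum_{j=1}^s w_j(\theta)f_j(t)\bigg]^{\frac1{\alpha-1}},\qquad t\in I,\ \theta\in\Theta.
\]
\end{theorem}

\begin{IEEEproof}
The argument is given in part A.2 of the Appendix.
\end{IEEEproof}

\section{Summary and concluding remarks}
\label{sec:summary}
The generalized Fisher-Darmois-Koopman-Pitman theorem amounts to the statement that the functions $p_\theta^{\alpha-1}$ span a space of dimension at most $s+1$. We obtained this bound directly from the definition of sufficiency, using one derivative in the observation. No factorization theorem, inversion of the statistic, or comparison of $s$ with the number of parameters was needed.

If the number of statistics is to stay fixed as the sample grows, one may take $n\ge s+2$, and the proof of Proposition \ref{prop:dim} ends at part (b). That range is close to the classical setting, since adjoining $\overline h$ to $T$ removes the factor $\rho$ from \eqref{eq:P} and still leaves fewer statistics than observations. For $n=s+1$ this device is unavailable, and part (c) is what gives the theorem for all $s<n$.

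\appendix
\section*{A. Remaining proofs for Section III}

\begin{IEEEproof}[A.1. Verification of Example \ref{ex:counter}]
Each $I_m$ has length one, so $p_\theta$ is a density and $\int p_\theta^\alpha<\infty$. Let $N_m\le n$ be the number of observations in $I_m$. The $N_m$ are the digits of $T(x)$ in base $n+1$, and they determine $L_J^{(\alpha)}(x;\theta)$. Hence $T$ is sufficient. It is locally constant on $\mathbb{S}^n$, and therefore smooth.

On $I_m$ we have $q_\theta=(1-\theta)^{\alpha-1}(\theta^{\alpha-1})^m$. Distinct values of $\theta$ give distinct values of $\theta^{\alpha-1}$. By the Vandermonde determinant, any finitely many of the $q_\theta$ are linearly independent. But \eqref{eq:M} on $\mathbb{S}$ would place all of them in $\operatorname{span}\{h,f_1,\dots,f_s\}$.
\end{IEEEproof}

\medskip
\begin{IEEEproof}[A.2. Proof of Theorem \ref{thm:basu}]
Fix $\theta_0\in\Theta$, and let $V$ be spanned by the constant $1$ and the functions $q_\theta-q_{\theta_0}$ on $I$. Let $x,y\in I^n$ with $T(x)=T(y)$. By \eqref{eq:basu} and Definition \ref{def:suff}, $\overline{q_\theta}(x)-\overline{q_\theta}(y)$ does not depend on $\theta$. Hence $\overline g(x)=\overline g(y)$ for all $g\in V$, which is \eqref{eq:P} with $\rho=1$. By Proposition \ref{prop:dim}, $V=\operatorname{span}\{1,f_1,\dots,f_s\}$ for some $f_1,\dots,f_s$. Thus $q_\theta=q_{\theta_0}+F(\theta)+\sum_j w_j(\theta)f_j$, and we take $h=q_{\theta_0}$.
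\end{IEEEproof}

\end{document}
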